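# A SHARP $H\log^*H$ BOUND FOR FIXED-STEP NATURAL POLICY GRADIENT ON MONOTONE TIME-HOMOGENEOUS PROCESSES WITH TWO STATES AND TWO ACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent paper exhibits a Markov decision process with two states, two actions and horizon $H$ on which the $T$-th iterate of natural policy gradient (NPG) has optimality gap $\Omega(H/T)$. At a fixed step size the published upper bound is $O(H^2/T)$. Below its first layer, that process repeats a single *monotone* layer: occupying a state never makes it less likely at the next step. We determine how far any such construction can go. For step sizes $\eta$ in a bounded range, the cumulative gap on every monotone time-homogeneous process with two states and two actions is $O(H(1/\eta+\log^*H))$, even after a bounded number of arbitrary layers is placed on top. A member of the class attains the resulting last-iterate bound for all large $H$ and all $T\le e^{\sqrt H}$. At fixed $\eta$, and for $\log^*H\le T\le e^{\sqrt H}$, the worst gap in this class is therefore $\Theta(H\log^*H/T)$. Larger time-homogeneous processes behave differently. For fixed $\eta$, large $H$ and $T\ge H^2$, the gap can be $\Omega(H^2/T)$ with three states and three actions, or with two states and $H$ actions.

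## 1. Introduction

**1.1. The objects.** A finite-horizon process has finite state and action sets and layers $h=1,\dots,H$, each with a kernel $P^h$ and a reward function $R^h$ taking values in $[0,1]$. Policies may depend on the layer. Their value and action-value functions are $V^{\pi,h}$ and $Q^{\pi,h}$, and a star marks optimal values. Exact NPG with step size $\eta>0$, started from the uniform policy, is
$$\pi_t^h(a\mid s)\ \propto\ \exp\Big(\eta\sum_{k<t}Q^{\pi_k,h}(s,a)\Big).\tag{1}$$
Put $\mathrm{gap}_t(s)=V^{\star,1}(s)-V^{\pi_t,1}(s)$.

A process is *time-homogeneous* if all its layers are identical. A layer on the states $\{0,1\}$ is *monotone* if
$$P(1\mid 0,a)\le P(1\mid 1,a')\qquad\text{for all actions }a,a'.$$
This holds if one state is absorbing. It also holds if every action keeps the current state with probability at least $1/2$. We write $\log^*x$ for the number of natural logarithms needed to bring $x$ down to at most $1$.

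**1.2. The source, and the question it raises.** Barua and Khodadadian [2, Theorem 1] prove
$$\mathrm{gap}_T(s)\le \frac{H\log|\mathcal A|}{\eta T}+\frac{H^2}{T}.$$
The paper [1] constructs, for each $(H,\eta,T)$, a process with two states and two actions whose gap is at least $(H-1)/(4T)$, and leaves the remaining factor $H$ open.

That construction has one special first layer, called an amplifier, followed by $H-1$ copies of a monotone layer with a flat absorbing state. The amplifier turns the cumulative gap of the repeated block into a gap at time $T$. The block used in [1] consists of independent bandits. We ask how much the best possible block would gain.

**1.3. Results.** Fix $\eta_0\ge1$.

**Theorem 1.1 (upper bound).** *There is $C=C(\eta_0)$ with the following property. Let $H\ge2$, $0\le j<H$ and $0<\eta\le\eta_0$. Suppose a process has two states and two actions, and its layers $j+1,\dots,H$ are identical and monotone. Then, for both states $s$ and all $T\ge1$,*
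$$T\,\mathrm{gap}_T(s)\ \le\ \sum_{t\ge0}\mathrm{gap}_t(s)\ \le\ CH\Big(\frac1\eta+\log^*H\Big)+jH .$$

**Theorem 1.2 (lower bound).** *There are an absolute constant $H_0$ and $c=c(\eta_0)>0$ with the following property. For $H\ge H_0$, $0<\eta\le\eta_0$ and $1\le T\le e^{\sqrt H}$, some monotone time-homogeneous process with two states and two actions has*
$$\mathrm{gap}_T(0)\ \ge\ cH\min\Big\{1,\frac{1/\eta+\log^*H}{T}\Big\}.$$

No gap exceeds $H$, so the two bounds match throughout the range of Theorem 1.2.

**Corollary 1.3.** *Fix $\eta>0$. For $H\ge H_0$ and $\log^*H\le T\le e^{\sqrt H}$, the supremum of $\mathrm{gap}_T$ over monotone time-homogeneous processes with two states and two actions is $\Theta_\eta(H\log^*H/T)$.*

If the block keeps the flat absorbing state of [1], the step size can be unrestricted.

**Theorem 1.4 (a flat branch).** *In the setting of Theorem 1.1, suppose that one state of the repeated layer is absorbing and pays the same reward under both actions. Then the bound holds for every $\eta>0$ with an absolute constant $C$. If $\eta\ge\log H$, the cumulative gap is $O((j+1)H)$.*

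The process of [1] is of this kind with $j=1$. Its order $H/T$ is thus optimal for its shape when $\eta\ge\log H$.

Time-homogeneity alone does not give these improvements.

**Theorem 1.5 (larger processes).** *Consider either of the following cases:*

1. *three states, $A=3$ actions, $L=H$ and $T\ge H$;*
2. *two states, one of them absorbing, $A$ actions, $L=\min\{A,H\}$ and $T\ge H^2$.*

*There is a deterministic time-homogeneous process of that size, independent of $\eta$, with a state $s$ such that $\mathrm{gap}_T(s)\ge HL/(400T)$ for every $\eta>0$ satisfying $L\ge100\big(1+(2+\log A)/\eta\big)$.*

**1.4. Why an iterated logarithm.** Here is the intuition. Suppose every layer abandons a good state with probability $\alpha$. A visit then lasts about $1/\alpha$ steps, so staying appears to be worth about $1/\alpha$. One update replaces $1/\alpha$ by roughly $e^{\eta/\alpha}$, and visits become long only after about $\log^*H$ updates. The work in Theorem 1.1 is to show that nothing slower can happen, although the layers need not learn in step and each state disturbs the other.

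**1.5. What is not claimed.** We do not determine the worst case over two-state, two-action processes whose layers may all differ. Our upper bounds do not cover non-monotone repeated layers. Outside Theorem 1.4, the constant may depend on $\eta_0$. The lower bound of Theorem 1.2 is not asserted for $T>e^{\sqrt H}$.

**1.6. Related work.** Besides [1], the closest result is [3, Theorem 1]. For any numbers of states and actions, each at least two, it gives a process with gap at least $\frac1{128}\min\{H,H\log|\mathcal A|/(\eta T)\}$. This matches [2] at $\eta=1/H$, but is linear in $H$ when $\eta$ and $|\mathcal A|$ are fixed. Theorems 1.2 and 1.5 exceed it in that regime. In the discounted setting, [4] proves the $O(1/T)$ guarantee that [2] adapts, and [5] proves matching bounds on the geometric rate obtainable with adaptive steps.

The idea of tuning a small reward difference so that early evidence is not repaid before time $T$ is taken from [1]. We also use the performance-difference lemma [6] and the mixability gap of exponential weights [7]. The facts (2)–(4) below are standard; see [2, 4].

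## 2. Preliminaries

Write $\sigma(x)=1/(1+e^x)$ and $x^\pm=\max\{\pm x,0\}$. The symbol $\lesssim$ is used when $\eta\le\eta_0$, and hides a factor depending only on $\eta_0$. In particular, $1\lesssim1/\eta$.

**2.1. One decision.** Fix a layer and a state, and omit them from the notation. The *mixability gap* is
$$m_t=\frac1\eta\log\sum_a\pi_t(a)e^{\eta(Q_t(a)-V_t)}.$$
By (1), every action satisfies
$$Q_t(a)-V_t=\frac1\eta\log\frac{\pi_{t+1}(a)}{\pi_t(a)}+m_t.\tag{2}$$
Averaging under $\pi_t$ and under $\pi_{t+1}$ gives
$$0\le m_t\le\langle\pi_{t+1}-\pi_t,Q_t\rangle,\qquad V_{t+1}-V_t\ge m_t+\langle\pi_{t+1},Q_{t+1}-Q_t\rangle.\tag{3}$$
By backward induction, all values are nondecreasing in $t$, and $\sum_tm_t\le H$.

Start a deterministic optimal policy at any layer and state, and let $d$ denote its visitation probabilities. With two actions, the performance-difference lemma and (2) give, at that starting point,
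$$\sum_{t<\tau}(V^\star-V_t)\le\frac{H\log2}\eta+\sum_{h,s}d^h(s)\sum_{t<\tau}m_t^h(s).\tag{4}$$

For two actions, let $\alpha_t$ be the probability of one of them. Let $x_t$ be the action-value of the other minus its own. Then $\alpha_t=\sigma(\eta\sum_{k<t}x_k)$.

**Lemma 2.1.**

1. *For $\tau\le\tau'$,*
$$\sum_{\tau\le t<\tau'}m_t\le\alpha_\tau x_\tau-\alpha_{\tau'}x_{\tau'}+\sum_{\tau\le t<\tau'}|x_{t+1}-x_t|.$$
2. *If $x_t\ge0$ for all $t$, then $\alpha_{t+1}\le\alpha_te^{-\eta x_t/2}$, $m_t\le\alpha_tx_t$, and $\sum_{t\ge\tau}m_t\le\alpha_\tau\sup_{t\ge\tau}x_t$.*
3. *If $\eta\le\eta_0$ and $x_t\ge-6$ for all $t<\tau$, then*
$$\sum_{t<\tau}\big(m_t+\alpha_t|x_t|\big)\lesssim\frac1\eta+\sum_{t<\tau}\alpha_t\big(x_t^-+(x_t-6)^+\big).$$

*Proof.* By (3), $m_t\le(\alpha_t-\alpha_{t+1})x_t$. Summation by parts gives part 1.

In part 2 we have $\alpha_t\le1/2$, so
$$\frac{\alpha_t}{\alpha_{t+1}}=\alpha_t+(1-\alpha_t)e^{\eta x_t}\ge\frac{1+e^{\eta x_t}}2\ge e^{\eta x_t/2}.$$
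The other two assertions follow from the bound on $m_t$.

For part 3, put $\Psi_t=-\eta^{-1}\log(1-\alpha_t)\ge0$. Then $\Psi_0=\eta^{-1}\log2$ and
$$m_t-\alpha_tx_t=\Psi_{t+1}-\Psi_t=\frac1\eta\log\big(1-\alpha_t+\alpha_te^{-\eta x_t}\big)\le\alpha_t\big(e^{6\eta_0}x_t^--e^{-6\eta_0}\min\{x_t^+,6\}\big).$$
Hence $m_t\lesssim\alpha_t|x_t|$. Summing the same inequality gives $\sum\alpha_t\min\{x_t^+,6\}\lesssim1/\eta+\sum\alpha_tx_t^-$. □

**2.2. Two states.** Consider a monotone time-homogeneous process with two states and two actions. At state $s$, the *slow* action leaves with probability $q_s$ and pays $R_s$. The *fast* action leaves with probability $q_s+\delta_s$, where $\delta_s\ge0$. Put $\mu=q_0+q_1$. Monotonicity says $\mu+\delta_0+\delta_1\le1$.

From now on superscripts count remaining layers. Thus $V^n_t$ is the value with $n$ layers to go, and *decision $n$*, for $0\le n<H$, is the one followed by $n$ further layers. Put
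$$u^n_t=V^n_t(1)-V^n_t(0),\qquad u^0_t=0.$$
At decision $n$ and state $s$, let $\alpha^n_{s,t}$ be the probability of the fast action, and let $p^n_{s,t}=q_s+\alpha^n_{s,t}\delta_s$ be the probability of leaving. Let $x^n_{s,t}$ be the slow action-value minus the fast one. We omit indices that are clear.

When $\delta_0,\delta_1>0$, there are thresholds $b_s$ with $|b_s|\le1/\delta_s$ such that
$$x_1=\delta_1(u-b_1),\qquad x_0=\delta_0(b_0-u),\qquad u^{n+1}=(1-\mu)u^n+R_1-R_0-\alpha_1x_1+\alpha_0x_0.\tag{5}$$
For fixed action probabilities, $u^{n+1}$ is affine in $u^n$, with slope $\lambda=1-p_0-p_1\in[0,1]$ and intercept in $[-1,1]$.

We repeatedly use the following telescoping rule. If $v^n,c^n\ge0$, $\kappa^n\in[0,1]$ and $v^{n+1}\le(1-\kappa^n)v^n+c^n$, then
$$\max_{n<N}v^n\quad\text{and}\quad\sum_{n<N}\kappa^nv^n\quad\text{are both at most}\quad v^0+\sum_{n<N-1}c^n.\tag{6}$$
In particular, $|u^{n+1}|\le\lambda|u^n|+1$ gives, under any policy,
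$$|u^n|\le n,\qquad\sum_{n<H}(p_0^n+p_1^n)|u^n|\le H,\qquad|u^n|\le1/\kappa\ \text{ if always }p_0+p_1\ge\kappa.\tag{7}$$

If $b_0\le b_1$, the sums $\sum_{k<t}(u_k-b_1)$ and $\sum_{k<t}(b_0-u_k)$ cannot both be positive. With $\delta=\min\{\delta_0,\delta_1\}$, the NPG iterates therefore satisfy
$$b_0\le b_1\quad\Longrightarrow\quad\max\{\alpha_0,\alpha_1\}\ge\tfrac12,\quad\lambda\le1-\delta/2,\quad|u|\le2/\delta.\tag{8}$$

Finally, the optimal values obey $u^{\star,n+1}=\Phi(u^{\star,n})$ for one continuous piecewise affine function $\Phi$ with slopes in $[0,1]$. So $u^{\star,n}$ is monotone in $n$. Fix the optimal policy that breaks ties toward the slow action. Its decisions split into at most three intervals, on each of which its pair of actions is constant.

## 3. The tower family

**Definition 3.1.** For $0<q\le1/64$ and $0<\Delta\le1/8$, every layer of $M(q,\Delta)$ is as follows.

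| state | slow action | fast action |
|---|---|---|
| $1$ | reward $1$, leave with probability $q$ | reward $0$, leave with probability $1/2$ |
| $0$ | reward $1/2-\Delta$, never leave | reward $0$, leave with probability $q$ |

This layer is monotone, and
$$x_1=1+(\tfrac12-q)u,\qquad x_0=\tfrac12-\Delta-qu.$$
State 1 produces the delay described in Section 1.4. During that delay, state 0 accumulates misleading evidence at every layer.

*Proof of Theorem 1.2.* Take $q=H^{-1/3}$, with $H_0$ large.

*Step 1 (the delay).* Define $M_0=2$ and $M_{t+1}=M_te^{2\eta M_t}$. We claim that $\alpha^n_{1,t}\ge1/M_t$ for all $n$. This holds at $t=0$. If it holds at time $t$, then (7) gives $|u_t^n|\le2M_t$, so $x^n_{1,t}\le2M_t$, and it holds at time $t+1$.

Let $k$ be the number of times $t$ with $M_t\le1/(16q)$. Since $M_t\le4$ for $t\le(\log2)/(8\eta)$, we have $k\ge\max\{1,(\log2)/(8\eta)\}$.

Next put $B=2\eta_0+1$ and $Z_t=2BM_t$. Then $Z_{t+1}\le2Be^{Z_t/2}\le e^{Z_t}$, while $Z_k\ge H^{1/3}/3\ge\log H$. Hence $k\ge\log^*H-1-\log^*(4B)$. Together these bounds give
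$$k\gtrsim1/\eta+\log^*H.$$
The number $k$ does not depend on $\Delta$. Set $\Delta=\frac18\min\{1,k/T\}$.

*Step 2 (the evidence at state 0).* For $t<k$ we have $qu_t^n\le1/8$, so $x^n_{0,t}\ge1/4$.

At $u^n=(1/2+\Delta)/q$, every pair of actions gives $u^{n+1}\le u^n$. Since $\lambda\ge0$, no policy takes $u$ above this level. Thus $x_0\ge-2\Delta$ at all times, and
$$\sum_{t<T}x^n_{0,t}\ge\tfrac14\min\{k,T\}-2\Delta T=0.$$
At every layer, $\pi_T$ therefore plays the slow action at state 0 with probability at least $1/2$.

*Step 3 (the cost).* For $u\le1/(2q)$ we have $\Phi(u)\ge(1-q)u+1/2$. By induction, $u^{\star,n}\ge(1-(1-q)^n)/(2q)$. For $n\ge H/2$,
$$(1-q)^n\le e^{-H^{2/3}/2}\le\frac1{8T}\le\Delta.$$
So at these decisions the slow action at state 0 has $V^\star-Q^\star\ge\Delta/2$.

Every policy has $p_0\le q\le p_1$ and $p_0+p_1\le1$. Started at state 0, it therefore occupies state 0 with probability at least $1/2$ at each layer. The gap is the expected sum of $V^\star-Q^\star$ along the trajectory, whence
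$$\mathrm{gap}_T(0)\ge\Big\lfloor\frac H2\Big\rfloor\cdot\frac12\cdot\frac12\cdot\frac\Delta2\ge\frac H{160}\min\Big\{1,\frac kT\Big\}.\qquad\square$$

## 4. The upper bound

We first treat a time-homogeneous process. Any finite sum of gaps is continuous in the kernel, so we may assume $q_s,\delta_s>0$. Put
$$T_s=\lceil\delta_sH\rceil,\qquad T_-=\min\{T_0,T_1\},\qquad g_t=\max_{n,s}\big(V^{\star,n}(s)-V_t^n(s)\big),\qquad K^n_\tau=\sum_{t<\tau}|u^n_{t+1}-u^n_t|.$$
Values are nondecreasing, so $K^n_\tau\le2n$, and the variation of $u^n$ after time $t$ is at most $2g_t$. Under the uniform policy, (7) gives $|u_0^n|\le2/\delta_s$, and hence $|x^n_{s,0}|\le3$. Lemma 2.1(1) now yields
$$\sum_{t<\tau}m^n_{s,t}\le6+2\delta_sK^n_\tau.\tag{9}$$
We split the sum in (4) according to whether the optimal action is fast or slow.

**4.1. Decisions whose optimal action is fast.**

**Lemma 4.1.** *Suppose that, for one state $s$, we have $p^n_{s,t}\ge\kappa$ for all $t\le\tau$ and all $n$ in a set $\mathcal N$. Then $\kappa\sum_{n\in\mathcal N}K^n_\tau\le4H$. In particular, $\mu\sum_{n<H}K^n_\tau\le8H$.*

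*Proof.* Let $I^n(s)=V^n_{t+1}(s)-V^n_t(s)$ and $\partial_t^n=I^n(1)-I^n(0)=u^n_{t+1}-u^n_t$. By (3),
$$I^{n+1}(s)\ge(1-p_s)I^n(s)+p_sI^n(1-s),$$
with the probabilities taken at time $t+1$. Since $p_0+p_1\le1$, this implies
$$\min_sI^{n+1}(s)\ge\min_sI^n(s)+p_0(\partial_t^n)^++p_1(\partial_t^n)^-.$$
Summing over $n$ and $t$ gives $\sum_{n,t}\big(p_0(\partial^n_t)^++p_1(\partial^n_t)^-\big)\le H$. For either choice of sign,
$$K^n_\tau\le2\sum_{t<\tau}(\partial^n_t)^\pm+|u^n_0|+|u^n_\tau|.$$
The first assertion follows from (7). For the second, take $\kappa=q_0$ and $\kappa=q_1$ and add. □

**Lemma 4.2.** *If $b_0\le b_1$, then $\delta\sum_{n<H}K^n_{T_-}\lesssim H$.*

*Proof.* This is immediate if $\delta H\le1$, so assume $2\le T_-\le2\delta H$. Put $\gamma_1=R_1-q_1b_1$ and $\gamma_0=R_0+q_0b_0$. Exchanging the states exchanges these numbers and preserves the hypothesis, so assume $\gamma_1\ge\gamma_0$. By (5),
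$$u^{n+1}-b_0=\lambda(u^n-b_0)+\gamma_1-\gamma_0+p_1(b_1-b_0)\ge\lambda(u^n-b_0).$$
With (8), this gives $x^n_{0,t}\le e^{-\delta n/2}$.

Let $N=(2/\delta)\log T_-$. For $n\ge N$ and $t\le T_-$ we obtain $\alpha^n_{0,t}\ge\sigma(\eta_0)$, so Lemma 4.1 applies with $\kappa=\sigma(\eta_0)\delta$. The other decisions contribute at most
$$\delta\sum_{n<N}2n\le2\delta N^2=\frac{8\log^2T_-}{\delta}\le16H.\qquad\square$$

**Proposition 4.3.** *Start the optimal policy at any layer and state. For each $s$,*
$$\sum_{n:\ \text{fast is optimal at }s}d^n(s)\sum_{t<\tau}m^n_{s,t}\ \lesssim\ H+\mathbf 1[\tau>T_-]\,\delta Hg_{T_-}.$$

*Proof.* Consider one of the three intervals of the optimal policy, with leaving probabilities $p_0,p_1$. After $i$ steps in it, the probability of state $s$ is at most $p_{1-s}/(p_0+p_1)+(1-p_0-p_1)^i$. If the action at $s$ is fast, then $\delta_s\le p_s$. Consequently
$$\delta_sd^n(s)\le\min\{p_0,p_1\}+\theta^n,\qquad\text{where }\theta^n\ge0\text{ and }\sum_n\theta^n\le3.$$
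The minimum is at most $\mu$ if the other state plays slow. If both play fast, it is at most $\mu+\delta$, and necessarily $b_0\le b_1$.

Insert this into (9). The terms with $\theta^n$ are $O(H)$ because $K^n_\tau\le2H$. Those with $\mu$ are covered by Lemma 4.1. Those with $\delta$ are covered by Lemma 4.2 and, for $\tau>T_-$, by $K^n_\tau\le K^n_{T_-}+2g_{T_-}$. □

**4.2. Decisions whose optimal action is slow.**

**Proposition 4.4.** *For each state $s$,*
$$\sum_{n:\ \text{slow is optimal at }s}\ \sum_{t<T_s}m^n_{s,t}\ \lesssim\ H\Big(\frac1\eta+\log^*H\Big).$$

*Proof, in four steps.* By symmetry take $s=1$. If $\delta_1H\le1$ or $\delta_1\le\mu$, the claim follows from (9) and Lemma 4.1. Otherwise put
$$D=1/\delta_1,\qquad y=u-b_1,\qquad W=b_0-b_1,\qquad\rho=R_1-R_0-\mu b_1,\qquad r=\rho-\delta_0W^-.$$
Then $D\ge1$, $T_1D\le2H$, $|y^0|\le D$ and $r\le2$.

Write $\alpha$ and $x=\delta_1y$ for the quantities at state 1, and $\alpha'$ and $x'=\delta_0(W-y)$ for those at state 0. Equation (5) becomes
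$$y^{n+1}=(1-\mu-\alpha\delta_1)y^n+\rho+\alpha'\delta_0(W-y^n).\tag{10}$$
For fixed $\alpha,\alpha'$, the right side is nondecreasing in $y^n$ and is at least $r$ at $y^n=0$. We will bound it by substituting a larger or smaller value of $y^n$.

If $W\ge0$, then $r=\rho$, and $\chi=(y-W)^+$ satisfies
$$\chi^0\le D,\qquad\chi^{n+1}\le(1-\alpha\delta_1-\alpha'\delta_0)\chi^n+r^+.\tag{11}$$
If $r>0$, put $N_0=\lceil D/r\rceil$, so that $rN_0\le3D$. Since $y^{n+1}\ge\min\{y^n,0\}+r$, we have
$$y_t^n\ge0\ \text{ for all }t,\quad\text{and }\alpha^n_t\text{ is nonincreasing in }t,\qquad\text{whenever }n\ge N_0.\tag{12}$$
If $r\le0$, put $N_0=\infty$.

*Step 1 (negative advantages).* Set $N=H$ if $r\ge0$, and $N=\min\{H,\lfloor D/|r|\rfloor+1\}$ otherwise. The optimal recursion maps $y=0$ to $r$, so $y^{\star,n+1}\le(y^{\star,n})^++r$. Every decision in the proposition has $y^{\star,n}\ge0$, and hence $n<N$.

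By (10), $(y^{n+1})^-\le(1-\alpha\delta_1)(y^n)^-+r^-$. Rule (6) gives, at each time,
$$y^n\ge-2D\quad(n<N),\qquad\sum_{n<N}\alpha^n(x^n)^-\le2D.\tag{13}$$

*Step 2 (a bound on rectangles).* We claim that, for $N'\le N$ and $\tau\le T_1$,
$$\sum_{n<N'}\sum_{t<\tau}m^n_{1,t}\ \lesssim\ \frac H\eta+\tau r^+N'.\tag{14}$$
Put $\omega=(y-6D)^+$. By Lemma 2.1(3), (13) and $\tau D\le2H$, it suffices to bound $\sum_{n,t}\alpha\delta_1\omega$ by the right side of (14). There are three cases.

(a) *Suppose $\delta_0\ge\delta_1$.* If $W<0$, then (8) gives $y\le3D$, so $\omega=0$. If $W\ge0$, then $W\le2D$, and substituting $6D+\omega^n$ in (10) gives
$$\omega^{n+1}\le(1-\alpha\delta_1)\omega^n+r^+.$$
Now apply (6).

(b) *Suppose $\delta_0<\delta_1$ and $W<0$.* Put $\varepsilon=\delta_0|W|\le2$. The same substitution gives
$$\omega^{n+1}\le\big[(1-\alpha\delta_1)\omega^n+r+(1-\alpha')\varepsilon-6\alpha\big]^+.$$
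If $\alpha\ge1/2$, the last two terms have negative sum. Otherwise $\sum_{k<t}y^n_k>0$, and therefore $1-\alpha'\le e^{-\eta\varepsilon t}$. In both cases
$$\omega^{n+1}\le(1-\alpha\delta_1)\omega^n+r^++\varepsilon e^{-\eta\varepsilon t}.$$
Apply (6) and $\sum_t\varepsilon e^{-\eta\varepsilon t}\le2+1/\eta$.

(c) *Suppose $\delta_0<\delta_1$ and $W\ge0$.* Here $\delta_0W\le2$, and (13) gives $x'\le4$. Define $z_t^n=0$ for $n\le N_0$, and
$$z_t^{n+1}=(1-\alpha_t^n\delta_1)z_t^n+r\qquad(n\ge N_0).$$
By (12), $z^n_t$ is nondecreasing in $t$. By (11), $\chi\le z+4D$.

Call $(n,t)$ *early* if $z^n_t<W$. For each $n$ the early times form an initial interval, and on it $x'\ge-\delta_0(W+4D)\ge-6$. Apply Lemma 2.1(3) at state 0 on these intervals, and then apply (6) to (11). This gives
$$\sum_{\substack{n<N',\ t<\tau\\ \text{early}}}\alpha'(x')^+\ \lesssim\ \frac H\eta+\sum_{n<N',\ t<\tau}\alpha'\delta_0\chi\ \le\ \frac H\eta+\tau(D+r^+N').$$
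Finally put $v=\max\{y,z\}\ge\omega$. If $(n,t)$ is not early, then $v_t^n\ge W$. Substituting $v^n$ in (10) therefore gives
$$v^{n+1}\le(1-\alpha\delta_1)v^n+r^++\alpha'(x')^+\mathbf 1[\text{early}],\qquad v^0\le D.$$
Rule (6) completes the proof of (14).

If $r\le0$, the proposition is (14) with $N'=N$ and $\tau=T_1$. Assume from now on that $r>0$. Since $2T_1rN_0\le12H$, (14) also covers all decisions $n<2N_0$.

*Step 3 (the tower).* Put
$$\Lambda=\min\Big\{\frac r{4\mu},\ W^++\frac r{4\delta_0}\Big\},\qquad\ell^n=\min\Big\{\Lambda,\ \frac{r(n-N_0)}4\Big\}\quad(n\ge N_0).$$
For $0\le y\le\Lambda$, the right side of (10) is at least $y+r/2-\alpha\delta_1y$. Define $M_0=rD/2$ and $M_{t+1}=M_te^{\eta\delta_1M_t/2}$. We claim that, for $n\ge N_0$,
$$\alpha^n_t\delta_1\min\{\ell^n,M_t\}\le r/4,\qquad y^n_t\ge\min\{\ell^n,M_t\}.\tag{15}$$

At a fixed time, the first inequality implies the second by induction on $n$, starting from (12). The first holds at $t=0$. To pass from $t$ to $t+1$, there are two possibilities. If $\ell^n<M_t$, it is enough that $\alpha^n$ does not increase. If $\ell^n\ge M_t$, then $x^n_t\ge\delta_1M_t$, and Lemma 2.1(2) gives $\alpha^n_{t+1}M_{t+1}\le\alpha^n_tM_t$. This proves (15).

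The numbers $\zeta_t=\eta\delta_1M_t/2$ satisfy $\zeta_0=\eta r/4$ and $\zeta_{t+1}=\zeta_te^{\zeta_t}$. While $\zeta_t\le1$, the reciprocal drops by at least $1/2$ per step. Afterwards $\zeta_{t+1}\ge e^{\zeta_t}$. Once $\zeta_t\ge\log H$, we have $M_{t+1}\ge HM_0\ge\ell^n$ for every $n<H$. Hence there is a time
$$t_*\le\frac8{\eta r}+\log^*H$$
such that
$$\alpha^n_t\delta_1\ell^n\le r/4,\qquad y^n_t\ge\ell^n\qquad(n\ge N_0,\ t\ge t_*).\tag{16}$$
By (14), the times $t<\min\{4t_*,T_1\}$ contribute $\lesssim H(1/\eta+\log^*H)$.

*Step 4 (after the tower).* It remains to prove
$$y^n_t\le6D+26\,\ell^n/r\qquad(n\ge2N_0,\ t\ge4t_*).\tag{17}$$
Indeed, (16), (17) and Lemma 2.1(2) bound $\sum_{t\ge4t_*}m^n_{1,t}$ by an absolute constant at each remaining decision.

If $\ell^n=r(n-N_0)/4$, then $y\le D+n\le D+8\ell^n/r$. If $\ell^n=r/(4\mu)$, then $y\le D+1/\mu=D+4\ell^n/r$.

Otherwise $\ell^n=\Lambda=W^++r/(4\delta_0)$. For $W<0$, (8) gives $y\le3D+2/\delta_0=3D+8\ell^n/r$.

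So let $W\ge0$, and put $N_1=N_0+\lceil4\Lambda/r\rceil\le n$. For $i\ge N_1$ and $k\ge t_*$, (16) gives $y^i_k\ge\Lambda\ge W$. Thus $\kappa^i_k=(\alpha')^i_k\delta_0$ is nondecreasing in $k\ge t_*$. Also $\nu^i_k=\mu+\alpha^i_k\delta_1\le r/(2\Lambda)$, and
$$\chi^{i+1}_k=(1-\kappa^i_k-\nu^i_k)\chi^i_k+r-\nu^i_kW.\tag{18}$$
Fix $t\ge4t_*$, and define $w^{N_1}=0$ and $w^{i+1}=(1-\kappa^i_t)w^i+r$. We show by induction on $i$ that
$$w^i\le8\Lambda,\qquad\chi^i_k\ge w^i/10\quad(t_*\le k\le t).$$
Both hold at $i=N_1$. Given both at $i$, (18) yields
$$\chi^{i+1}_k\ge\frac{(1-\kappa^i_t)w^i}{10}-\frac{2r}5+\frac r2=\frac{w^{i+1}}{10}.$$
For the bound on $w^{i+1}$, note that $r\le4\delta_0\Lambda\le4\Lambda$. This settles the case $w^i\le4\Lambda$. If $w^i>4\Lambda$, then (12) and the induction hypothesis give
$$\sum_{k<t}(y^i_k-W)\ge-t_*W+\tfrac25\Lambda(t-t_*)\ge0.$$
Hence $\kappa^i_t\ge\delta_0/2$, and $w^{i+1}\le(1-\delta_0/2)8\Lambda+r\le8\Lambda$. The induction is complete.

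By (18), $\chi^n_t\le\chi^{N_1}_t+w^n$. By (11), $\chi^{N_1}_t\le D+rN_1\le6D+4\Lambda$. Therefore $y^n_t\le6D+13\Lambda$, which implies (17) because $r\le2$. □

**4.3. Proof of Theorem 1.1.** Where slow is optimal at $s$, we have $x_{s,t}\ge-\delta_sg_t$. Lemma 2.1(1) then gives
$$\sum_{t\ge T_s}m^n_{s,t}\le\alpha^n_{s,T_s}x^n_{s,T_s}+3\delta_sg_{T_s}.$$
Since $\alpha_sx_s\le1+p_s|u|$, (7) shows that the sum over these decisions is at most $2H+3\delta_sHg_{T_s}$.

Let $\mathrm{Reg}(\tau)$ be the largest value of the left side of (4) over all starting layers and states. Gaps are nonincreasing, so $\delta_sHg_{T_s}\le\mathrm{Reg}(T_s)$. Combining this with (4) and Propositions 4.3 and 4.4,
$$\mathrm{Reg}(\tau)\ \lesssim\ H\Big(\frac1\eta+\log^*H\Big)+\sum_{s:\ T_s<\tau}\mathrm{Reg}(T_s).$$
Apply this at $\tau=\min_sT_s$, then at $\tau=\max_sT_s$, and then at arbitrary $\tau$. This proves the theorem for $j=0$, from every starting layer.

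For $j>0$, the first $j$ layers do not affect the iterates below them. By (2) and (3), each adds at most $\eta^{-1}\log2+H$ to the largest cumulative gap. □

## 5. Flat branches and larger processes

*Proof of Theorem 1.4.* As above, take $j=0$. Let state 0 be the flat absorbing state, and assume $q_1,\delta_1>0$ by continuity. Its mixability gaps vanish, and $u^n_t$ is nondecreasing in $t$. Thus (9) gives
$$\sum_tm^n_{1,t}\le12+2\sup_t(x^n_t)^+.\tag{19}$$
If $\delta_1\le\mu$, then $x\le2$ by (7), and (4) finishes the proof.

Otherwise (10) holds with its last term deleted and with $r=\rho$. If $r\le0$ or $n<2N_0$, then $x^n\le1+\delta_1r^+n\le7$, so (19) applies again.

It remains to treat $r>0$ and $2N_0\le n<H$. In that case $D\le rH$. Lemma 2.1(2) and (6) bound the sum of $m^n_{1,t}$ over these decisions by $D+rH\le2rH$ at each time. The proof of (16) applies with $\Lambda=r/(4\mu)$, and the first two cases of Step 4 then bound the contribution after $t_*$ by $O(H)$. None of these estimates involves $\eta_0$. By (4), the cumulative gap is
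$$O\big(H/\eta+H+rt_*H\big)=O\big(H(1/\eta+\log^*H)\big).$$

Now let $\eta\ge\log H$. If $r\le(\log H)^{-1/2}$, then $rt_*=O(1)$. Otherwise $\zeta_0\ge\frac14\sqrt{\log H}$, so $\zeta_t$ reaches $\log H$ in a bounded number of steps, and we may take $t_*=O(1)$. □

*Proof of Theorem 1.5.* Put $\Delta=L/(100T)$. There is one active state $s$, with three kinds of action.

- *Stay* pays $1/2+\Delta$ and remains at $s$.
- *Exit* pays $1/2$ and enters an absorbing state that pays $1/2$ per layer.
- The other $A-2$ actions are *bad* and pay $0$. In case 1 the bad action enters an absorbing state that pays $0$. In case 2 the bad actions remain at $s$.

Write $w^n_t=V^n_t(s)-n/2$. Staying is optimal, so $w^n_t\le n\Delta$.

*Step 1 (the initial deficit).* In case 1,
$$w_0^{n+1}=\frac{\Delta+w_0^n}3-\frac{n+1}6\le-\frac n6$$
by induction. In case 2 we have $A\ge100$ and $w_0^{n+1}\le(1-1/A)w_0^n-1/4$, so $-w^n_0\ge\min\{A,n\}/8$. In both cases
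$$-w_0^{n+1}\ge L/16\qquad(n\ge H/2).$$

*Step 2 (the bad actions).* Only bad actions lose reward relative to the baseline of $1/2$ per layer. In case 1, the bad action at decision $n$ loses $(n+1)/2$. Comparison with exit bounds its probability by $e^{-\eta t(n+1)/2}$. In case 2, a bad action loses $1/2$. Comparison with stay bounds their total probability by $\min\{1,Ae^{-\eta t/2}\}$. Treating $t=0$ separately and comparing the remaining sums with integrals, we get
$$\sum_{t<T}(-w^H_t)\le\frac H2+\frac{H(1+\log A)}\eta.$$

*Step 3 (the deficit is not repaid).* Sum (2) for the stay action over $t<T$. Equation (2) for exit at $t=0$ gives $\eta^{-1}\log A+m_0\ge-w_0^{n+1}$. Hence
$$\sum_{t<T}\big(\Delta+w^n_t-w^{n+1}_t\big)\ge\frac1\eta\log\pi^n_T(\text{stay})-w^{n+1}_0.$$
Sum over $H/2\le n<H$, a range containing at least $H/3$ decisions. Let $P$ be the probability that $\pi_T$ stays at all of them. Then
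$$TH\Delta+\frac H2+\frac{H(1+\log A)}\eta\ \ge\ \frac{\log P}\eta+\frac{HL}{48}.$$
If $P\ge1/2$, the hypothesis on $L$ turns this into $HL/100+HL/100\ge HL/48$, which is false.

So with probability greater than $1/2$, the policy first departs from stay at a decision $n\ge H/2$. That action has $V^\star-Q^\star\ge H\Delta/2$. For a bad action in case 2, this uses $H\Delta\le1$, which follows from $T\ge H^2$. Thus $\mathrm{gap}_T(s)\ge H\Delta/4=HL/(400T)$. □

## 6. What remains

**6.1. The hypotheses of Theorem 1.1.** Monotonicity enters both Lemma 4.1 and the comparisons based on (10). Without it the value difference can alternate in sign from layer to layer, and we have neither a proof nor a counterexample. The bound on the step size is used in Lemmas 2.1(3) and 4.2. We do not know whether it can be removed when there is no flat branch.

**6.2. The sizes in between.** At a fixed step size, monotone time-homogeneous processes with two states and two actions have worst cumulative gap of order $H\log^*H$. Time-homogeneous processes with three states and three actions already reach order $H^2$. Two states with three actions, and three states with two actions, are not settled here. Nor is it settled whether the factor $\min\{A,H\}$ in Theorem 1.5 is optimal for intermediate $A$.

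## 7. Verification

The proofs use no numerical computation and have not been machine-checked. The only external result they rely on is the performance-difference lemma. The bounds quoted from [1, 2, 3] serve for comparison.

## References

[1] Korea Superintelligence Labs, *A two-state lower bound for constant-step natural policy gradient in finite-horizon Markov decision processes*, manuscript, 2026. The source of the question and of the tuning of $\Delta$.

[2] A. Barua and S. Khodadadian, *Finite-time analysis of the natural policy gradient in finite-horizon Markov decision processes*, arXiv:2607.22982. Cited for the general upper bound.

[3] A. Barua and S. Khodadadian, *Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound*, arXiv:2611.28628. Cited for its lower bound on exact NPG.

[4] A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan, *On the theory of policy gradient methods: optimality, approximation, and distribution shift*, Journal of Machine Learning Research **22** (2021).

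[5] E. Johnson, C. Pike-Burke and P. Rebeschini, *Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes*, NeurIPS 2023; arXiv:2302.11381.

[6] S. Kakade and J. Langford, *Approximately optimal approximate reinforcement learning*, ICML 2002. The finite-horizon form used here is [2, Lemma 1]: $V^{\pi}-V^{\pi'}$ is the expected sum of $Q^{\pi'}-V^{\pi'}$ along a trajectory of $\pi$.

[7] S. de Rooij, T. van Erven, P. D. Grünwald and W. M. Koolen, *Follow the leader if you can, hedge if you must*, Journal of Machine Learning Research **15** (2014). Cited for the mixability gap.
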